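# The optimal query complexity of common solutions of quasi-monotone variational inequality, fixed point and split equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how many operator evaluations are needed to find a common solution, with residual $\varepsilon$, of a quasi-monotone variational inequality problem (VIP), a fixed point problem and a split equilibrium problem. The operator of the VIP is Lipschitz and quasi-monotone on all of $\mathbb R^d$, the other two problems are given by quasi-nonexpansive mappings in Hilbert spaces, and a common solution lies in the unit ball. For gradient operators the complexity is $(\Theta(1/\varepsilon))^{(d+1)/2}$, and for general operators it is $(\Theta(1/\varepsilon))^{d}$. The implied constants are absolute. By contrast, $O(d\log(1/\varepsilon))$ evaluations suffice if the common solution also solves the dual VIP. The upper bounds are deterministic. The lower bounds hold for randomized algorithms on smooth, semistrictly quasi-monotone instances of a problem of Mewomo and Oyewole, and they exclude any uniform residual rate for that problem in every infinite-dimensional Banach space.

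**Keywords:** split feasibility problem, variational inequality, semistrictly quasi-monotone mapping, quasiconvex function, lower bound, cutting plane method

**MSC 2020:** 47J20, 47J25, 65K15, 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Banach space $E_1$, and let $F:E_1\to E_1^*$. The variational inequality problem (VIP) asks for $x\in C$ with
$$\langle F(x),y-x\rangle\ge 0,\qquad \forall y\in C, \tag{1}$$
and the dual, or Minty, problem (DVIP) asks for $x\in C$ with
$$\langle F(y),y-x\rangle\ge 0,\qquad \forall y\in C. \tag{2}$$
We write $\mathrm{VIP}(C,F)$ and $\mathrm{DVIP}(C,F)$ for the solution sets. They coincide for continuous pseudo-monotone $F$. For quasi-monotone $F$, and even for semistrictly quasi-monotone $F$ in the sense of [2], the first set may contain zeros of $F$ that are not in the second.

Let $X$ be a compact convex set in a second Banach space $E_2$, and let $P$ be a closed pointed convex cone in a space $Y$, with $0\neq e\in\operatorname{int}P$. Given $f:X\times X\to Y$, $A:X\to E_2^*$ and $\psi:X\to Y$, the generalized vector mixed equilibrium problem (GVMEP) asks for $x\in X$ with
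$$f(x,y)+e\langle A(x),y-x\rangle+\psi(y)-\psi(x)\in P,\qquad\forall y\in X. \tag{3}$$
Iterative methods treat (3) through a resolvent-type mapping $K$ whose fixed points are its solutions (see Shan and Huang [3]). If $E_2$ is a Hilbert space and $f,A,\psi$ vanish, then $K$ is the metric projection $P_X$.

In 2019, Chang et al. [4] studied the iterative solution of semistrictly quasi-monotone VIPs in Hilbert spaces. In 2021, Mewomo and Oyewole [1] coupled such a VIP with a quasi-$\phi$-nonexpansive mapping $T$ and, through a bounded linear operator $L:E_1\to E_2$, with (3). Their problem is to find a point of
$$\Gamma:=\mathrm{VIP}(C,F)\cap\operatorname{Fix}(T)\cap L^{-1}(\operatorname{Fix}(K)). \tag{4}$$
They proposed an inertial Halpern extragradient method and stated a strong convergence theorem whose only solvability assumption is $\Gamma\ne\emptyset$. In particular, no point of $\Gamma$ is required to solve (2). Their theorem fails in this generality (Example 4.1). This leaves the question of what any algorithm can achieve under their assumption.

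Existing results do not answer it. Ye and He [5] and Liu and Yang [6] solve the VIP alone, assuming that (2) is solvable. Under the same assumption, Anagnostides et al. [7] recently gave an algorithm whose cost is polynomial in the dimension $d$ and in $\log(1/\varepsilon)$. They also proved exponential lower bounds for finding a solution of (2) itself. For gradient operators in fixed dimension, the cost of finding stationary points is studied in [8–11]. For example, Hollender and Zampetakis [10] find an $\varepsilon$-KKT point on a cube with $O_d(\varepsilon^{-(d-1)/2})$ queries. There, any stationary point is acceptable, so descent leads to one. In (4), the other constraints may exclude every minimizer, and descent may lead away from $\Gamma$.

In this paper, we determine the query complexity of (4) when $E_1=\mathbb R^d$, $E_2$ is a Hilbert space, $F$ is $1$-Lipschitz and quasi-monotone on $\mathbb R^d$, and $\Gamma$ contains a point $x^*$ of the unit ball. The model is specified in Section 3. For small $\varepsilon$, the results are as follows.

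| Additional assumption | Queries needed for residual $\varepsilon$ |
|---|---|
| none | $(\Theta(1/\varepsilon))^{d}$ |
| $F$ is a gradient | $(\Theta(1/\varepsilon))^{(d+1)/2}$ |
| $x^*$ solves (2) | $O(d\log(1/\varepsilon))$ |

The middle line is our main result, and to our knowledge both of its bounds are new. Neither quasi-monotonicity nor the gradient structure alone improves on exhaustive search, but together they almost halve the exponent. The first line is a standard hiding argument in the style of [14], and the third adapts the idea of [7].

For the lower bound, we hide a critical point in a cell of thickness about $\varepsilon$ and width about $\sqrt\varepsilon$, while keeping every sublevel set convex. For the upper bound, we show that a critical point behaves like a solution of (2) on a suitable half-space, and we reach that half-space from one of about $\varepsilon^{-(d-1)/2}$ anchors. Placing a $\sqrt\varepsilon$-net on a surrounding sphere is the device of Dudley [12] and of Bronshtein and Ivanov [13] for approximating convex bodies. We combine it with the classical centre-of-gravity method (see [14]) and with exponential weights as in Kalai and Vempala [15]. The weights allow us to avoid a logarithmic loss.

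The remaining sections are arranged as follows. Section 2 collects definitions and known facts. Section 3 states the problem and the algorithm, and proves the upper and lower bounds. Section 4 contains two examples, and Section 5 concludes.

## 2 Preliminaries

The space $\mathbb R^d$ carries the Euclidean norm. We write $B(x,r)$ for the closed ball, $B=B(0,1)$, $e_d$ for the last coordinate vector, and $N_C(x)$ for the normal cone. A constant is *absolute* if it depends on neither $d$, $\varepsilon$ nor the instance.

**Definition 2.1.** [2] A mapping $F$ is said to be

(i) *quasi-monotone* if $\langle F(v),u-v\rangle>0$ implies $\langle F(u),u-v\rangle\ge0$;

(ii) *semistrictly quasi-monotone* if, in addition, $\langle F(v),u-v\rangle>0$ implies $\langle F(w),u-v\rangle>0$ for some $w$ in the open segment $(\frac{u+v}2,u)$.

A self-mapping $W$ of a Hilbert space is *quasi-nonexpansive* if $\operatorname{Fix}(W)\neq\emptyset$ and $\|Wx-p\|\le\|x-p\|$ for all $x$ and all $p\in\operatorname{Fix}(W)$. This is the Hilbert space form of quasi-$\phi$-nonexpansiveness. Squaring gives
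$$\langle x-Wx,\,x-p\rangle\ge\tfrac12\|x-Wx\|^2. \tag{5}$$
If $\nabla h$ is $1$-Lipschitz, then
$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\tfrac12\|y-x\|^2. \tag{6}$$

**Lemma 2.2.** [17] *A differentiable function $h:\mathbb R^d\to\mathbb R$ is quasiconvex if and only if $\nabla h$ is quasi-monotone. In that case, $h(y)\le h(x)$ implies $\langle\nabla h(x),y-x\rangle\le0$.*

**Lemma 2.3.** (cf. [5,6]) *Let $F$ be continuous and quasi-monotone on $\mathbb R^d$. If $x^*\in\mathrm{VIP}(C,F)$ and $F(x^*)\ne0$, then $x^*\in\mathrm{DVIP}(C,F)$.*

**Proof.** For $y\in C$ and $s>0$, put $y_s=y+sF(x^*)$. Then $\langle F(x^*),y_s-x^*\rangle>0$, so $\langle F(y_s),y_s-x^*\rangle\ge0$. Let $s\to0$. $\square$

**Lemma 2.4.** [18, Lemma 5.12] *For a log-concave probability density on $\mathbb R^d$, every half-space containing the centroid has probability at least $1/\mathrm e$.*

The next estimate appears in [15] for linear functions. We include a proof for the distance function.

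**Lemma 2.5.** *Let $Q\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $z\in\mathbb R^d$ and $\beta>0$. The centroid $\bar x$ of $Q$ for the weight $\exp(-\beta\|y-z\|)$ satisfies*
$$\|\bar x-z\|\le\operatorname{dist}(z,Q)+d/\beta .$$

**Proof.** Put $y_0=P_Qz$, $\chi(y)=\|y-z\|-\|y_0-z\|$ and $I(\beta)=\int_Q\exp(-\beta\chi)$. For $0<\lambda<1$, convexity gives $\chi(y_0+\lambda(y-y_0))\le\lambda\chi(y)$. Integrating over $y_0+\lambda(Q-y_0)\subset Q$, we get $I(\beta)\ge\lambda^dI(\lambda\beta)$. Thus $\beta^dI(\beta)$ is nondecreasing, and so $-I'(\beta)/I(\beta)\le d/\beta$. The left side is the weighted mean of $\chi$, which is at least $\chi(\bar x)$ by Jensen's inequality. $\square$

**Lemma 2.6.** *For $0<\delta\le1$, the sphere $\{\|z\|=3\}$ in $\mathbb R^d$ has a $\sqrt\delta$-net $Z$ with $|Z|\le2d(7/\sqrt\delta)^{d-1}$.*

**Proof.** Take a maximal $\sqrt\delta$-separated subset and put $r=\sqrt\delta/2$. The open balls of radius $r$ about its points are disjoint and lie in the shell $3-r\le\|z\|\le3+r$. Hence $|Z|r^d\le(3+r)^d-(3-r)^d\le2dr(3+r)^{d-1}$. $\square$

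**Lemma 2.7.** (Dvoretzky [20]) *For every infinite-dimensional real Banach space $V$ and every $d$, there are $\varphi_1,\dots,\varphi_d\in V$ such that $\frac12\|\xi\|\le\|\sum_i\xi_i\varphi_i\|\le\|\xi\|$ for all $\xi\in\mathbb R^d$.*

## 3 Main result

We first specify the problem and analyse an algorithm for it. We then construct instances which show that the algorithm is optimal.

Let $\mathcal Q_d$ be the class of instances of (4) with $E_1=\mathbb R^d$ and $E_2$ a Hilbert space that satisfy the following conditions:

(A1) $C$ is closed and convex, and $F:\mathbb R^d\to\mathbb R^d$ is quasi-monotone and $1$-Lipschitz;

(A2) $T:\mathbb R^d\to\mathbb R^d$ and $K:E_2\to E_2$ are quasi-nonexpansive, and $\|L\|\le1$;

(A3) $\Gamma\cap B\ne\emptyset$.

Let $\mathcal G_d\subset\mathcal Q_d$ consist of the instances in which $F$ is a gradient. Let $\mathcal M_d\subset\mathcal Q_d$ consist of those in which $\Gamma\cap B\cap\mathrm{DVIP}(C,F)\ne\emptyset$. A point $x$ is an *$\varepsilon$-solution* if
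$$\max\{\|x-P_C(x-F(x))\|,\ \|x-Tx\|,\ \|Lx-KLx\|\}\le\varepsilon. \tag{7}$$

A *query* is one evaluation of $F$, $P_C$, $T$, $K$, $L$ or $L^*$. Queries may be adaptive, and all other computation is free. For a class $\mathcal C$, let $N(\mathcal C,\varepsilon)$ be the least $N$ such that some randomized algorithm, using at most $N$ queries, returns an $\varepsilon$-solution with probability at least $1/2$ on every instance in $\mathcal C$.

**Algorithm 3.1.** Given $0<\varepsilon\le1$, put $\delta=\varepsilon/14$ and take $Z$ from Lemma 2.6. Perform the following runs:

- one *plain run*, with weight $\varrho\equiv1$ and length $N_0=\lceil3d\ln(2/\delta)\rceil$;
- then, for each $z\in Z$, an *anchored run*, with weight $\varrho(y)=\exp(-2d\|y-z\|/\delta)$ and length $N_1=\lceil27d/\delta\rceil$.

Each run starts from $k=0$ and $Q_0=2B$.

**Step I:** Compute the centroid
$$x_k=\frac{\int_{Q_k}y\,\varrho(y)\,dy}{\int_{Q_k}\varrho(y)\,dy}.$$
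If $x_k$ satisfies (7), return it and stop the whole algorithm.

**Step II:** Write $x=x_k$ and define $g_k$ by the first rule that applies.

(a) If $\|x-Tx\|>\varepsilon$, put $g_k=x-Tx$.

(b) If $\|Lx-KLx\|>\varepsilon$, put $g_k=L^*(Lx-KLx)$.

(c) If $\|x-P_Cx\|>\varepsilon/2$, put $g_k=x-P_Cx$.

(d) In the plain run, put $p=P_C(x-\frac12F(x))$ and $g_k=x-p-\frac12(F(x)-F(p))$.

(e) In an anchored run, put $x'=x+2\delta F(x)/\|F(x)\|$ and $g_k=F(x')$.

**Step III:** Put $Q_{k+1}=\{y\in Q_k:\langle g_k,y-x_k\rangle\le0\}$.

**Step IV:** Increase $k$ by one. If $k$ equals the length of the run, begin the next run. Otherwise return to Step I.

Rule (d) uses the direction of Solodov and Tseng [19]. Rule (e) evaluates $F$ after a normalized *ascent* step, of the kind used for another purpose in [16].

We say that the $k$th cut is *safe* for $x^*$ if
$$\langle g_k,x_k-x^*\rangle\ge\delta\|g_k\|. \tag{8}$$
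A safe cut removes no point of $B(x^*,\delta)$.

**Lemma 3.2.** *Algorithm 3.1 is well defined on $\mathcal Q_d$. Cuts made by rules (a)–(c) are safe for every $x^*\in\Gamma$. Cuts made by rule (d) are safe for every $x^*\in\Gamma\cap\mathrm{DVIP}(C,F)$. Whenever rule (e) is used, $\|F(x)\|>7\delta$.*

**Proof.** Fix $x^*\in\Gamma$. For rules (a) and (c), inequality (5) gives
$$\langle g_k,x-x^*\rangle\ge\tfrac12\|g_k\|^2\ge\tfrac\varepsilon4\|g_k\|>0.$$
For rule (b), put $r=Lx-KLx$. Then $\|g_k\|\le\|r\|$ and $\langle g_k,x-x^*\rangle=\langle r,Lx-Lx^*\rangle\ge\frac12\|r\|^2$. Thus $g_k\ne0$ and (8) holds.

If rule (d) or (e) is reached, then $r_1:=x-P_C(x-F(x))$ has norm greater than $\varepsilon$.

For rule (d), put $r_2=x-p$. We have $r_1-F(x)\in N_C(x-r_1)$ and $2r_2-F(x)\in N_C(x-r_2)$. Monotonicity of $N_C$ gives $\langle r_1-2r_2,r_1-r_2\rangle\le0$. By the Cauchy–Schwarz inequality,
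$$(\|r_1\|-\|r_2\|)(\|r_1\|-2\|r_2\|)\le0,$$
and hence $\|r_2\|\ge\|r_1\|/2>\varepsilon/2$. Since $F$ is $1$-Lipschitz,
$$\langle g_k,r_2\rangle\ge\tfrac12\|r_2\|^2>0,\qquad\|g_k\|\le\tfrac32\|r_2\|.$$
If $x^*$ also solves (2), then
$$\langle g_k,p-x^*\rangle=\langle x-\tfrac12F(x)-p,\,p-x^*\rangle+\tfrac12\langle F(p),p-x^*\rangle\ge0.$$
Therefore $\langle g_k,x-x^*\rangle\ge\frac13\|r_2\|\|g_k\|\ge\delta\|g_k\|$.

For rule (e), we have $\varepsilon<\|r_1\|\le\|x-P_Cx\|+\|F(x)\|$, so $\|F(x)\|>\varepsilon/2=7\delta$. It follows that $\|g_k\|\ge\|F(x)\|-2\delta>0$.

Finally, every cut passes through the centroid. By Lemma 2.4, every $Q_k$ has positive volume. $\square$

A zero of $F$ need not solve (2). The next lemma shows that, for gradients, safe cuts are nevertheless available throughout a half-space.

**Lemma 3.3.** *Consider an instance in $\mathcal G_d$ and a point $x^*$ with $F(x^*)=0$. There is a unit vector $n$ such that rule (e) gives a safe cut for $x^*$ whenever it is used at a point $x$ with*
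$$\langle n,x-x^*\rangle\ge-\delta. \tag{9}$$

**Proof.** Write $F=\nabla h$. By Lemma 2.2, the set $\{h<h(x^*)\}$ is open and convex, and it does not contain $x^*$. By separation, there is a unit vector $n$ such that
$$\langle n,y-x^*\rangle\ge0\ \Longrightarrow\ h(y)\ge h(x^*).$$
If the set is empty, any unit vector will do.

Let $x$ satisfy (9), and put $G=\|F(x)\|>7\delta$. Taking $y=x+\delta n$ and using (6), we obtain
$$h(x^*)\le h(x+\delta n)\le h(x)+\delta G+\tfrac12\delta^2.$$
Also by (6), $h(x')\ge h(x)+2\delta G-2\delta^2$. Consequently,
$$h(x')\ge h(x^*)+\delta G-\tfrac52\delta^2>h(x^*)+\tfrac92\delta^2. \tag{10}$$

Put $w=F(x')/\|F(x')\|$. Since $\nabla h(x^*)=0$, inequalities (6) and (10) give
$$h(x^*+3\delta w)\le h(x^*)+\tfrac92\delta^2<h(x').$$
Lemma 2.2 now yields $\langle w,x^*+3\delta w-x'\rangle\le0$. Since $\|x'-x\|=2\delta$, we conclude that $\langle w,x-x^*\rangle\ge3\delta-2\delta=\delta$. $\square$

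The algorithm does not know $n$. The anchors make up for this.

**Lemma 3.4.** *For every $x^*\in B$ and every unit vector $n$, there is $z\in Z$ such that (9) holds for all $x$ with $\|x-z\|\le\|x^*-z\|+\delta/2$.*

**Proof.** Choose $\lambda\ge2$ so that $z^*=x^*+\lambda n$ has norm $3$, and choose $z\in Z$ with $\|z-z^*\|\le\sqrt\delta$. Then $\alpha:=\langle n,z-x^*\rangle\ge1$. The component of $z-x^*$ orthogonal to $n$ has norm at most $\sqrt\delta$, so
$$\|z-x^*\|\le\sqrt{\alpha^2+\delta}\le\alpha+\delta/2.$$
For $x$ as in the statement, $\langle n,x-x^*\rangle\ge\alpha-\|x-z\|\ge-\delta$. $\square$

**Lemma 3.5.** *On $\mathcal M_d$, Algorithm 3.1 returns an $\varepsilon$-solution within $7N_0$ queries. On $\mathcal G_d$, it does so within $16d^2(686/\varepsilon)^{(d+1)/2}$ queries.*

**Proof.** Each pass through Steps I–IV uses at most seven queries. In a given run, let $\mu$ be the measure with density $\varrho$. By Lemma 2.4,
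$$\mu(Q_k)\le(1-1/\mathrm e)^k\mu(2B)\le\exp(-0.45k)\,2^d\operatorname{vol}(B). \tag{11}$$

**Case 1.** Some $x^*\in\Gamma\cap B$ solves (2). All cuts of the plain run are safe for $x^*$ by Lemma 3.2, so $B(x^*,\delta)\subset Q_k$. By (11), $0.45k\le d\ln(2/\delta)$, and hence $k<N_0$. The plain run therefore cannot complete $N_0$ cuts, and it must stop in Step I.

**Case 2.** The instance lies in $\mathcal G_d\setminus\mathcal M_d$. Take $x^*\in\Gamma\cap B$. By Lemma 2.3, $F(x^*)=0$. Choose $n$ by Lemma 3.3 and $z$ by Lemma 3.4. Unless the algorithm has already stopped, it reaches the run anchored at $z$.

We claim that $B(x^*,\delta)\subset Q_k$ throughout this run. This is true for $k=0$. If it is true for $k$, then Lemma 2.5 with $\beta=2d/\delta$ gives
$$\|x_k-z\|\le\|x^*-z\|+\delta/2.$$
Thus $x_k$ satisfies (9). By Lemmas 3.2 and 3.3, the next cut is safe, which proves the claim.

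On $B(x^*,\delta)$ we have $\|y-z\|\le5$. Hence
$$\mu(Q_k)\ge\exp(-10d/\delta)\,\delta^d\operatorname{vol}(B).$$
Together with (11), this gives $0.45k\le d\ln(2/\delta)+10d/\delta\le12d/\delta$, and so $k<N_1$. This run must also stop in Step I.

Since $N_0\le N_1\le28d/\delta$, the total number of queries is at most
$$14|Z|N_1\le784\,d^2\,7^{d-1}\delta^{-(d+1)/2}=16d^2(686/\varepsilon)^{(d+1)/2}.\qquad\square$$

We now turn to the lower bounds. Fix a nondecreasing concave $C^\infty$ function $a:[0,\infty)\to[0,1]$ with $a(v)=2v$ near $0$ and $a(v)=1$ for $v\ge1$. Define
$$\Phi(\sigma,\omega)=\sigma\,a(\sigma^2+\omega^2). \tag{12}$$
This function equals $\sigma$ outside the unit disc and has a critical point at the origin. We need estimates for its level curves that remain valid as they approach that point.

**Lemma 3.6.** *We have $\Phi_\sigma>0$ away from the origin, and each $\Phi(\cdot,\omega)$ is an increasing bijection of $\mathbb R$. Let $S(\cdot,\omega)$ be its inverse. Then each $S(c,\cdot)$ is smooth, and there is an absolute constant $m_0$ such that*
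$$|S_\omega(c,\omega)|\le1,\qquad|\omega\,S_{\omega\omega}(c,\omega)|\le m_0,\qquad\forall c,\omega\in\mathbb R. \tag{13}$$

**Proof.** Write $(\sigma,\omega)=R(\cos\theta,\sin\theta)$ with $R>0$, and put $v=R^2$ and $\kappa(v)=2va'(v)/a(v)$. Concavity gives $0\le\kappa\le2$. The function $\kappa$ is smooth, and it is constant near $0$ and on $[1,\infty)$. Hence $v\kappa'(v)$ is bounded. Differentiation gives
$$\Phi_\sigma=a(v)(1+\kappa\cos^2\theta)>0,\qquad\Phi_\omega=a(v)\,\kappa\cos\theta\sin\theta.$$
Since $\Phi=\sigma$ for $|\sigma|\ge1$, the first assertion follows.

For $c=0$ we have $S(0,\cdot)\equiv0$. For $c\ne0$ the level curve avoids the origin, and the implicit function theorem gives
$$S_\omega=\Theta(S,\omega),\qquad\Theta:=-\frac{\kappa\cos\theta\sin\theta}{1+\kappa\cos^2\theta}.$$
Clearly $|\Theta|\le1$. As a function of $(\kappa,\theta)\in[0,2]\times\mathbb R$, $\Theta$ has bounded derivatives. Moreover, as functions of $(\sigma,\omega)$, we have $R\|\nabla\theta\|=1$ and $R\|\nabla\kappa\|=2v|\kappa'(v)|$. So $R\|\nabla\Theta\|$ is bounded. Since $S_{\omega\omega}=\Theta_\sigma\Theta+\Theta_\omega$ and $|\omega|\le R$, we obtain (13). $\square$

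Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, and put $q(x)=t+\frac12\|y\|^2$ and $M=4+8m_0$. For $\eta>0$, $b\in\mathbb R^{d-1}$ with $\|b\|\le\frac12$, and $s\in[0,\frac12]$, define
$$\sigma(x)=\frac{q(x)-s}{\eta},\qquad\omega(y)=\frac{\|y-b\|^2}{M\eta},\qquad h_{b,s}(x)=2\varepsilon\big(s+\eta\,\Phi(\sigma(x),\omega(y))\big). \tag{14}$$
Outside the closed cell
$$U_{b,s}=\{x:\ |q(x)-s|\le\eta,\ \|y-b\|\le\sqrt{M\eta}\},$$
we have $h_{b,s}=2\varepsilon q$.

**Lemma 3.7.** *There is an absolute constant $m_1\ge1$ with the following property. If $\eta=m_1\varepsilon$ and $M\eta\le\frac14$, then $\nabla h_{b,s}$ is $C^\infty$, $1$-Lipschitz and semistrictly quasi-monotone on $\mathbb R^d$. Its only zero is $(b,s-\frac12\|b\|^2)$, which lies in the interior of $B$.*

**Proof.** Write $h=h_{b,s}$. Smoothness is clear from (12) and (14). We have $\partial_th=2\varepsilon\Phi_\sigma>0$ unless $\sigma=\omega=0$. That exception occurs only at the stated point, whose squared norm is at most $\frac12$. There $\nabla h=0$, because $\nabla\Phi(0,0)=0$.

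Next we bound the Hessian. For any $\eta$ with $M\eta\le\frac14$, points of $U_{b,s}$ satisfy $\|y-b\|\le\frac12$ and $\|y\|\le1$. On this cell, the gradients and Hessians of $\sigma$ and $\omega$ therefore have norm at most $2/\eta$. The first and second derivatives of $\Phi$ are bounded. The chain rule gives $\|\nabla^2h\|\le m_1\varepsilon/\eta$ on $U_{b,s}$, with an absolute constant $m_1\ge1$. Outside the cell, $\|\nabla^2h\|\le2\varepsilon$. For $\eta=m_1\varepsilon\le1/(4M)$, both bounds are at most $1$.

For $c\in\mathbb R$, the sublevel set $\{h\le2\varepsilon(s+\eta c)\}$ equals $\{t\le\zeta_c(y)\}$, where
$$\zeta_c(y)=s+\eta\,S(c,\omega(y))-\tfrac12\|y\|^2.$$
The corresponding level set is the graph of $\zeta_c$. By (13),
$$\nabla^2\zeta_c=\frac2MS_\omega I+\frac4MS_{\omega\omega}\frac{(y-b)(y-b)^{\mathsf T}}{M\eta}-I\preceq\Big(\frac{2+4m_0}M-1\Big)I=-\frac12I.$$
Thus every sublevel set is convex, and no level set contains a nondegenerate segment. (For $d=1$, these sets are half-lines and points.) By Lemma 2.2, $\nabla h$ is quasi-monotone.

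Finally, suppose that $\langle\nabla h(v),u-v\rangle>0$. Quasi-monotonicity gives $\langle\nabla h(w),u-v\rangle\ge0$ for all $w\in(v,u)$. If equality held throughout $(\frac{u+v}2,u)$, then $h$ would be constant on a segment, which is impossible. So $\nabla h$ is semistrictly quasi-monotone. $\square$

In the lower bounds, all data other than $F$ are fixed:
$$E_2=\mathbb R^d,\qquad C=\{x:\|x\|^2-4\le0\},\qquad X=B,\qquad T=L=I,\qquad K=P_X. \tag{15}$$
This is the case $f=0$, $A=0$, $\psi=0$ of the problem in [1].

**Theorem 3.8.** *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

(i) $(c_1/\varepsilon)^{(d+1)/2}\le N(\mathcal G_d,\varepsilon)\le(c_2/\varepsilon)^{(d+1)/2}$;

(ii) $(c_1/\varepsilon)^{d}\le N(\mathcal Q_d,\varepsilon)\le(c_2/\varepsilon)^{d}$;

(iii) $N(\mathcal M_d,\varepsilon)\le c_2\,d\ln(1/\varepsilon)$.

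*The upper bounds are attained by deterministic algorithms. The lower bounds already hold for instances with the data (15) in which $F$ is $C^\infty$ and semistrictly quasi-monotone, $\Gamma$ is a single point, and (2) is solvable. They persist if each query also reveals all derivatives of $F$ and, in (i), the value of the potential.*

**Proof.** Lemma 3.5 gives (iii) and the upper bound in (i).

For the upper bound in (ii), test (7) at every point of an $\varepsilon/3$-net of $B$ with at most $(7/\varepsilon)^d$ points. Some net point $x$ is within $\varepsilon/3$ of a point $x^*\in\Gamma$. The first residual in (7) is $3$-Lipschitz and vanishes at $x^*$. The other two are at most $2\|x-x^*\|$ by (A2). So $x$ is an $\varepsilon$-solution.

For the lower bounds, we use (15) and two families of operators.

**Family 1.** Put $\eta=m_1\varepsilon$ and $F_0=2\varepsilon\nabla q$, where $\varepsilon\le1/(4Mm_1)$. Let $b$ range over a maximal $3\sqrt{M\eta}$-separated subset of the ball of radius $\frac12$ in $\mathbb R^{d-1}$, and let $s$ range over $3\eta\mathbb Z\cap[0,\frac12]$. Take the operators $\nabla h_{b,s}$, with cells $U_{b,s}$. These cells are pairwise disjoint. A maximal separated set is a net, so a comparison of volumes shows that the number of operators is
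$$\nu\ge(6\sqrt{M\eta})^{-(d-1)}(6\eta)^{-1}\ge(36Mm_1\varepsilon)^{-(d+1)/2}. \tag{16}$$

**Family 2.** Put $\eta=8\varepsilon$ and $F_0\equiv2\varepsilon e_d$. For $b$ in a maximal $3\eta$-separated subset of $B$, take
$$F_b(x)=2\varepsilon\,a(\|x-b\|^2/\eta^2)\,e_d,$$
with cell $B(b,\eta)$. The cells are pairwise disjoint, and their number is $\nu\ge(24\varepsilon)^{-d}$. Since $0\le a'\le2$, each $F_b$ is $1$-Lipschitz. It vanishes at $b$ and is a positive multiple of $e_d$ elsewhere, so it is semistrictly quasi-monotone.

In both families, $F=F_0$ outside its cell. Since $B\subset\operatorname{int}C$, the set $\Gamma$ consists of the unique zero of $F$. Also, $F(-2e_d)$ is a positive multiple of $e_d$. So $-2e_d$ solves (1), and it solves (2) by Lemma 2.3.

Every $\varepsilon$-solution $x$ lies in the cell of $F$. Indeed, the third residual in (7) gives $\|x\|\le1+\varepsilon$. If $x$ were outside the cell, then $2\varepsilon\le\|F(x)\|\le6\varepsilon$. As $\varepsilon\le1/16$, this would give $x-F(x)\in C$. The first residual would then equal $\|F(x)\|>\varepsilon$.

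Consider a deterministic algorithm that makes at most $N$ queries. Answer its queries according to $F_0$, with potential $2\varepsilon q$ for Family 1. Its queries to $F$ and its output meet at most $N+1$ cells. For each of the other cells, the corresponding operator agrees with $F_0$ near every query point, and so do the potentials in Family 1. On that instance the algorithm receives the same answers and returns the same point, which is not an $\varepsilon$-solution.

Averaging over the random choices of a randomized algorithm, we find a member of the family on which
$$\mathbb P(\text{success})\le\frac{N+1}{\nu}. \tag{17}$$
Take $\varepsilon_0=c_1=1/(144Mm_1)$. Then $\nu\ge4$ in both families, and success probability $\frac12$ requires $N\ge\nu/2-1\ge\nu/4$. Both exponents are at least $1$, so the stated lower bounds follow. $\square$

Because the constants do not depend on $d$, the lower bound passes to the Banach space setting of [1].

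**Corollary 3.9.** *Let $E_1$ be any infinite-dimensional real Banach space, and let $d\ge1$. There is a finite family of instances of (4), differing only in $F$, with the following properties.*

(i) *We have $E_2=\mathbb R^d$, $X=B$, $K=P_X$, $T=I$ and $\|L\|\le1$, and $\Gamma$ contains a point of norm at most $2$.*

(ii) *Each $F$ is a $1$-Lipschitz, sequentially weakly continuous, semistrictly quasi-monotone gradient.*

(iii) *For every randomized algorithm making at most $N$ queries, there is an instance on which it finds $x\in C$ with*
$$\operatorname{dist}(Lx,X)\le\varepsilon_0/2,\qquad\operatorname{dist}(-F(x),N_C(x))\le\varepsilon_0/2 \tag{18}$$
*with probability at most $(N+1)2^{-(d+1)}$.*

*Since $d$ is arbitrary, no bounded number of queries achieves even the fixed accuracy (18) with probability $\frac12$ on all such instances.*

**Proof.** Apply Lemma 2.7 to $E_1^*$, and put $Lx=(\varphi_i(x))_{i\le d}$. Then $\|L\|\le1$ and $\|L^*\xi\|\ge\frac12\|\xi\|$. The image under $L$ of the ball of radius $2$ is convex and has support function $2\|L^*\xi\|\ge\|\xi\|$. It therefore contains the interior of $B$.

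Take Family 1 with $\varepsilon=\varepsilon_0$, so that $\nu\ge2^{d+1}$ by (16). Put
$$C=\{x:\|Lx\|^2-4\le0\},\qquad F=\nabla(h_{b,s}\circ L)=L^*\circ\nabla h_{b,s}\circ L.$$
Properties (i) and (ii) follow from Lemma 3.7, the finite rank of $L$, and the identity $\langle F(w),u-v\rangle=\langle\nabla h_{b,s}(Lw),Lu-Lv\rangle$.

If $x$ satisfies (18), then $x\in\operatorname{int}C$, so $\|F(x)\|\le\varepsilon_0/2$ and $\|\nabla h_{b,s}(Lx)\|\le\varepsilon_0$. This forces $Lx\in U_{b,s}$. The argument for (17), applied to the disjoint closed sets $L^{-1}(U_{b,s})$, proves (iii). $\square$

## 4 Examples

The first example shows how the difference between (1) and (2) affects the method of [1].

**Example 4.1.** Let $E_1=E_2=\mathbb R$, and let $C=[-4,4]$ be described by two affine constraints. Take $T=L=I$, $X=[1,3]$ and zero equilibrium data, so that $K=P_X$. Put
$$F(x)=\min\{(x-2)^2,1\}.$$
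This operator is Lipschitz and semistrictly quasi-monotone. We have $\mathrm{VIP}(C,F)=\{-4,2\}$, $\mathrm{DVIP}(C,F)=\{-4\}$ and $\Gamma=\{2\}$.

Run [1, Algorithm 3.1] with $\gamma=\frac12$ and $u=x_0=x_1=0$. In the notation of that paper, suppose that $x_{k-1}=x_k=0$. Then $w_k=0$, and the linesearch accepts $\lambda_k=1$ because $F(0)=F(-1)$. Hence
$$z_k=y_k=u_k=-1,\qquad v_k=-1+\tfrac12\big(P_X(-1)+1\big)=0,\qquad x_{k+1}=0.$$
The sequence is constant for every admissible choice of the remaining parameters. It satisfies the summability condition (B3) of [1], but its limit is not in $\Gamma$.

Thus [1, Theorem 3.6] needs an additional hypothesis. The argument following inequality (27) there deduces $\langle F(z_k),z_k-p\rangle\ge0$ from $\langle F(p),z_k-p\rangle\ge0$, and this can fail when $F(p)=0$.

The second example shows that the exponent $(d+1)/2$ depends on quasi-monotonicity as well as on the gradient structure.

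**Example 4.2.** Use the data (15), and for $b\in B$ put
$$h_b(x)=2\varepsilon\big(b_d+(x_d-b_d)\,a(\|x-b\|^2/\eta^2)\big).$$
Then $\nabla h_b(b)=0$, and $h_b(x)=2\varepsilon x_d$ outside $B(b,\eta)$. The Hessian is bounded by an absolute multiple of $\varepsilon/\eta$. So $\nabla h_b$ is $1$-Lipschitz when $\eta$ is a suitable absolute multiple of $\varepsilon$. The argument for Family 2 applies unchanged. For Lipschitz gradients that are not required to be quasi-monotone, it gives the lower bound $(c/\varepsilon)^d$ for small $\varepsilon$, with $c$ absolute.

## 5 Conclusion

We have determined the query complexity of the common solution problem (4) under (A1)–(A3). For general quasi-monotone operators, exhaustive search is optimal. For gradients, the optimal exponent is $(d+1)/2$, and Algorithm 3.1 attains it with no logarithmic loss. In infinite dimensions, no algorithm has a uniform residual rate, even for Lipschitz gradients with a common solution of bounded norm.

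**Remark 5.1.**

(i) Semistrict quasi-monotonicity does not change either exponent. The upper bounds do not use it, and all the hard instances have it.

(ii) Solvability of (2) does not change them either. The logarithmic bound in Theorem 3.8(iii) needs a solution of (2) that also satisfies the fixed point and equilibrium constraints.

(iii) The upper bounds count queries and ignore the cost of computing centroids. They also use quasi-monotonicity outside $C$, where the method of [1] likewise evaluates $F$. We have not determined the exponent for gradients that are quasi-monotone only on $C$.
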